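# Greedy Regular Tree Search: When Are Random Splits Necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular Tree Search (Wang, Liang, Liu and Zhang, 2025) partitions the feasible domain by least-squares splits. A split at depth $c$ uses $f(c)$ observations, and with probability $\kappa>0$ its direction is drawn at random. The convergence proof rests on this randomization, and we determine exactly when it can be dropped. Suppose that $f(c)/c\to\infty$ and that every leaf is eventually split. With $\kappa=0$, the algorithm converges on every objective satisfying the original assumptions if and only if $\sum_c\sqrt{c/f(c)}=\infty$. Greedy splits therefore suffice up to cubic growth of $f$, and can fail when they are given more data. For Hölder objectives, the condition becomes $\liminf_c c^{-1}\log f(c)=0$. The same tree is a consistent predictor of every bounded objective if and only if $\sum_c \log f(c)/f(c)=\infty$. Between the prediction and optimization thresholds, the search finds the optimum even though the leaf containing it may never shrink.

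## 1 Introduction

In simulation optimization, one maximizes a function that is available only through noisy evaluations; Amaran et al. (2016) survey the field. Many methods for continuous problems refine a partition of the domain. In nested partitions (Shi and Ólafsson, 2000) and optimistic optimization (Bubeck et al., 2011; Valko et al., 2013), the partitioning scheme is fixed beforehand. Other methods learn it from the responses (Wang, Fonseca and Tian, 2020), which makes convergence harder to prove.

Wang et al. (2025) obtain a convergence theorem for a learned partition. Their Regular Tree Search uses the CART criterion of Breiman et al. (1984), but occasionally overrides the choice of direction. This *random-split* rule makes the leaf containing the optimum shrink. The rule comes from the theory of regression forests (Meinshausen, 2006; Wager and Athey, 2018) and remains standard there (Bladt and Lemvig, 2026). The online forests of Denil et al. (2013) also combine random directions with a sample threshold that grows with depth.

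Without random directions, the main consistency results for CART require additivity (Scornet et al., 2015; Klusowski and Tian, 2024) or sufficient impurity decrease (Chi et al., 2022; Mazumder and Wang, 2023). Biau et al. (2008) show how a greedy rule can cut one pattern forever while overlooking another. It is also known that sampling noise governs CART splits when the signal is weak (Breiman et al., 1984; Xu et al., 2026). All of these results concern prediction.

We ask whether Regular Tree Search needs its random splits. The answer depends on the number $f(c)$ of observations used for a split at depth $c$. For objectives satisfying the assumptions of Wang et al., purely greedy splitting always finds the optimum if and only if
$$\sum_c\sqrt{c/f(c)}=\infty .$$
It always recovers the whole response surface if and only if $\sum_c\log f(c)/f(c)=\infty$. To our knowledge, these are the first necessary and sufficient conditions on the sample size per split for dispensing with random directions.

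The thresholds can be understood informally. Sampling error overturns a split of signal strength $s$ with probability about $e^{-f(c)s^2}$.

- Prediction needs this to happen along almost every branch. Signals there are square summable, and $s^2$ of order $\log f(c)/f(c)$ prevents it.
- Optimization needs it on only one of exponentially many branches. Preventing that takes $s$ of order $\sqrt{c/f(c)}$. Along branches that favor the better child, signals are summable, because the objective is bounded.

Our counterexamples borrow the idea of a distracting pattern from Biau et al. (2008), and realize it with classical lacunary series.

Section 2 states the problem, and Sections 3 and 4 describe the tree and the search. Section 5 gives the theorems, Section 6 applies them to specific choices of $f$, and Section 7 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$ with $d\ge2$. We seek the maximum of a Borel function $\mu$ from independent observations $Y(x)=\mu(x)+\epsilon(x)$. The assumptions are those of Wang et al. (2025).

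**Assumption 2.1.** For all $x$ and $t$, $\mathbb E e^{t\epsilon(x)}\le e^{t^2C_{\rm sg}^2/2}$.

**Assumption 2.2.** There is a unique maximizer $x^*$, with value $\mu^*$, and $\mu^*-\mu(x)\le C_0\|x-x^*\|$ for some $C_0$ and all $x$.

**Assumption 2.3.** For each $\varepsilon>0$, $\sup\{\mu(x):\|x-x^*\|\ge\varepsilon\}<\mu^*$.

The objective may be discontinuous away from $x^*$. The noise may depend on $x$ and may vanish.

Assumption 2.2 gives a bound $|\mu|\le K$. The lemmas of Sections 3–5 use only this bound and Assumption 2.1. Their constants $C$ depend only on $d$, $K$, $C_{\rm sg}$ and the parameters $\alpha,\beta$ introduced next. What counts as a large depth may also depend on $f$ and the initial budget.

A *box* is a product of intervals. For a box $L$ with volume $|L|>0$, let $P_L$ be the law of $(X,Y(X))$ with $X$ uniform on $L$. Let $M(L)$ be the average of $\mu$ over $L$.

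## 3 Greedy Regular Tree

Fix $\alpha,\beta\in(0,1/2)$ and a nondecreasing integer-valued function $f\ge3$. The tree is honest: a dataset $\mathcal I$ estimates node values, and a separate dataset $\mathcal J$ scores the splits. A *cut* $a=(j,z)$ of a node $L$ has direction $j$, lower child $A=\{x\in L:x_j\le z\}$ and relative position $p=|A|/|L|$.

**Definition 3.1.** A cut of a node at depth $c$ is *admissible* if $\alpha\le p\le1-\alpha$ and each child receives at least $\beta f(c)$ of the node's $\mathcal I$-observations. If no cut meets both requirements, the second is waived.

The waiver makes the procedure well defined. By Lemma 5.1, it is used only finitely often.

> **Algorithm 1 (greedy splitting criterion).** Among all admissible cuts in all directions, return a cut $a^*$ that minimizes the residual sum of squares of the node's $\mathcal J$-observations. Break ties by any fixed measurable rule.

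This is the criterion of Wang et al. with $\kappa=0$.

**Definition 3.2.** The *contrast* of a cut under a law $\nu$ is $D_\nu(a)=\operatorname{Cov}_\nu(\mathbf 1_A(X),Y)$. Write $D$ for the contrast under $P_L$. Write $\hat D$ for the contrast under the empirical law $\hat P_L$ of the $\mathcal J$-observations used to split $L$. The *available* and *realized* signals are
$$s(L)=\sup_{a\text{ admissible}}|D(a)|,\qquad \Delta(L)=|D(a^*)|.$$

Note that
$$D(a)=p(1-p)\,\bigl(M(A)-M(L\setminus A)\bigr).\tag{3.1}$$
We measure sampling error by the seminorm
$$\|\nu\|=\sup_{B\text{ box}}\Bigl(|\nu(B\times\mathbb R)|+\Bigl|\int_{B\times\mathbb R}y\,d\nu\Bigr|\Bigr).$$
Up to this error, the greedy cut realizes a fixed share of the available signal.

**Lemma 3.3.** $s(L)\le\alpha^{-1/2}\Delta(L)+C\|\hat P_L-P_L\|$.

## 4 Greedy Regular Tree Search

The search has the same two stages as the original algorithm. The initial budget $N_0$ stays fixed as the total budget $N$ grows.

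> **Algorithm 2 (Greedy Regular Tree Search).**
>
> 1. Draw $N_0$ uniform observations and divide them evenly between $\mathcal I$ and $\mathcal J$. Recursively apply Algorithm 1 to each leaf that holds at least $f(c)$ $\mathcal I$-observations, where $c$ is its depth.
> 2. Until the budget is spent, let a search strategy select a leaf, and add one uniform observation from that leaf to $\mathcal I$. Whenever a leaf of depth $c$ holds at least $f(c)$ $\mathcal I$-observations, top up its $\mathcal J$-observations to $f(c)$ by uniform sampling and apply Algorithm 1. Children inherit the observations that lie in them.
> 3. Return the leaf $L_N^*$ with the largest $\mathcal I$-sample mean $\bar Y_L$, together with that mean.

**Assumption 4.1.** We have $f(c)/c\to\infty$. The strategy is nonanticipating, and the minimum leaf depth $h^-(N)$ tends to infinity almost surely.

This assumption is in force from now on. The growth condition is that of Denil et al. (2013).

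Breadth-first search satisfies the condition on the strategy. So does UCT (Kocsis and Szepesvári, 2006) with a positive exploration constant. Indeed, each node's sample mean is almost surely bounded over time, while the bonus of a neglected child diverges if its parent is visited infinitely often.

Fix $c_0$ with $f(c_0)>N_0$. A $\mathcal J$-observation used to split a node is *fresh* if it was not inherited. All $\mathcal J$-observations used at the root count as fresh.

**Lemma 4.1.** Algorithm 2 can be realized from two independent i.i.d. streams with law $P_{\mathcal X}$, one for each dataset, so that the following hold.

1. Each leaf holds an initial segment of the points of each stream that fall in it. A node of depth $c\ge c_0$ is split using exactly $f(c)$ points of each stream. The run thus reveals an infinite tree $T$ that does not depend on the strategy.
2. Let $\mathcal F_c$ be generated by the $\mathcal I$-stream and the $\mathcal J$-observations used at depths below $c$. The nodes of depth $c$ and their numbers of fresh observations are $\mathcal F_c$-measurable. Given $\mathcal F_c$, these fresh observations are independent, with law $P_L$ in node $L$.

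## 5 Convergence Analysis

We first control the sampling error, which includes inherited observations that helped to shape the node. Put $\gamma=(\max\{\alpha,\beta\}+1/2)/2$. Call a node of depth $c\ge c_0$ *proper* if every cut with $p\in[\gamma,1-\gamma]$ is admissible and at least $\alpha f(c)/2$ of its $\mathcal J$-observations are fresh.

**Lemma 5.1.** There is an almost surely finite depth $c_1$ such that every node of depth $c\ge c_1$ is proper and satisfies
$$\|\hat P_L-P_L\|\le C\sqrt{(c+\log f(c))/f(c)}.\tag{5.1}$$
The convergence $\mathbb P(c_1>n)\to0$ is uniform over $|\mu|\le K$ and over noise satisfying Assumption 2.1. Moreover, almost surely,
$$\max_{L\text{ a leaf at budget }N}|\bar Y_L-M(L)|\to0.\tag{5.2}$$

Along a single branch the error is smaller. We use two kinds of branch $L_0\supset L_1\supset\cdots$ of $T$.

- The *branch of a point* $x$ consists of the nodes containing $x$.
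- The *ascending branch* uses auxiliary randomness. At each node it moves to the child with the larger $M$ with probability equal to that child's relative volume plus $\alpha/2$, with ties resolved in favor of the lower child. Its transition probabilities lie in $[\alpha/2,1-\alpha/2]$.

For a node of depth $c\ge c_0$, set
$$\xi^0(L)=\frac1{f(c)}\Bigl\|\sum_{Z\text{ inherited}}(\delta_Z-P_L)\Bigr\|,\qquad \xi(L)=\xi^0(L)+\frac1{f(c)}\Bigl\|\sum_{Z\text{ fresh}}(\delta_Z-P_L)\Bigr\|,$$
where $Z$ ranges over its $\mathcal J$-observations. Then $\|\hat P_L-P_L\|\le\xi(L)$. The two relevant scales are
$$w_c=\sqrt{c/f(c)},\qquad \omega_c=\sqrt{\log f(c)/f(c)}.$$

**Lemma 5.2.** Along the ascending branch or the branch of a fixed point, $\xi(L_c)/\omega_c\to0$ in probability. Also $\mathbb P(\xi(L_c)>C\omega_c)\le f(c)^{-2}$ for large $c$, uniformly in the point.

Next we bound the chance that sampling error sends a cut in a prescribed direction. For a Borel function $u:L\to[-1,1]$, let
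$$\Lambda(a)=\mathbb E_{P_L}\bigl[u(X)(\mathbf 1_A(X)-p)(\mu(X)-M(L))\bigr].$$

**Definition 5.3.** Let $S$ be a set of directions and $\lambda>0$. The function $u$ is an *$(S,\lambda)$-lever* if $|\Lambda(a_0)|\ge\lambda$ for some midpoint cut $a_0$, and $|\Lambda(a)|\le\sqrt\alpha\,\lambda/4$ for every cut whose direction is outside $S$.

**Lemma 5.4.** Put $\theta(L)=s(L)+\xi^0(L)+f(c)^{-1/2}$. For each $\lambda>0$ there are $\theta_\lambda,C_\lambda>0$ with the following property. If a proper node $L$ of depth $c$ has an $(S,\lambda)$-lever and $\theta(L)\le\theta_\lambda$, then
$$\mathbb P(L\text{ is cut in a direction in }S\mid\mathcal F_c)\ge\tfrac14\exp\{-C_\lambda f(c)\theta(L)^2\}.$$

The proof perturbs only the law of the design points, so it needs no simulation noise.

We say that the search *converges* if, almost surely,
$$\bar Y_{L_N^*}\to\mu^*\qquad\text{and}\qquad\sup_{x\in L_N^*}\|x-x^*\|\to0.$$

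**Theorem 5.5 (optimization).** Let Assumptions 2.1 and 4.1 hold.

(a) If $\sum_c\sqrt{c/f(c)}=\infty$, the search converges for every objective satisfying Assumptions 2.2 and 2.3.

(b) If the series is finite, then for every $\eta>0$ there is a continuous objective satisfying Assumptions 2.2 and 2.3 such that, with probability at least $1-\eta$,
$$\limsup_N\bar Y_{L_N^*}\le\mu^*-2\qquad\text{and}\qquad\liminf_N\operatorname{dist}(L_N^*,x^*)>0.$$

The objective in (b) does not depend on the strategy, and depends on the noise only through $C_{\rm sg}$. In particular, it defeats breadth-first search, which meets the depth conditions of Wang et al. The only hypothesis of their convergence theorem that is then missing is $\kappa>0$.

Smoothness moves the threshold from cubic to exponential growth.

**Theorem 5.6 (Hölder objectives).** Let Assumptions 2.1 and 4.1 hold.

(a) If $\liminf_c c^{-1}\log f(c)=0$, the search converges for every Hölder continuous objective satisfying Assumptions 2.2 and 2.3.

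(b) Otherwise, the objective in Theorem 5.5(b) can be taken Hölder continuous, with some positive exponent.

Prediction tolerates much less data per split. Let $\hat\mu_N(x)$ be the sample mean of the leaf containing $x$.

**Theorem 5.7 (prediction).** Let Assumptions 2.1 and 4.1 hold.

(a) If $\sum_c\log f(c)/f(c)=\infty$, then $\int(\hat\mu_N-\mu)^2\to0$ almost surely for every bounded Borel $\mu$.

(b) If the series is finite, then for every $\eta>0$ there is an objective satisfying Assumptions 2.2 and 2.3 for which the following hold with probability at least $1-\eta$:

- $\liminf_N\int(\hat\mu_N-\mu)^2>0$;
- the leaf containing $x^*$ has diameter bounded away from zero, and eventually satisfies $M\le\mu^*-2$.

## 6 Examples

The thresholds are asymptotic, so we illustrate them analytically. In the table, "yes" means that the guarantee holds for the whole class with $\kappa=0$.

| Order of $f(c)$ | Prediction | Optimization | Optimization, Hölder objectives |
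|---|---|---|---|
| $c(\log c)^b$, $0<b\le2$ | yes | yes | yes |
| $c(\log c)^b$, $b>2$, or $c^a$, $1<a<3$ | no | yes | yes |
| $c^3(\log c)^b$, $b\le2$ | no | yes | yes |
| $c^3(\log c)^b$, $b>2$, or $c^a$, $a>3$, or $e^{\sqrt c}$ | no | no | yes |
| $r^c$, $r>1$ | no | no | no |

The default of Wang et al., $f(c)=\max(c\log c,15)$ rounded up, lies in the first row. With that choice, random splits can be removed without losing convergence.

Now take $f(c)$ of order $c^2$ and the objective of Theorem 5.7(b). With high probability, the leaf containing $x^*$ stays long and looks poor forever. Yet by Theorem 5.5(a), the returned leaves converge to $x^*$ almost surely, through other branches. The usual proof for a partition method, which follows the leaf containing the optimum, therefore cannot give Theorem 5.5.

## 7 Conclusion

Random splits are needed in Regular Tree Search exactly when the greedy splits are estimated too accurately. The boundary lies near $f(c)=c^3\log^2c$ for optimization and near $f(c)=c\log^2c$ for prediction.

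These results concern convergence and give no rates, so random splits may still help at a finite budget. Our counterexamples hide a narrow peak in the margin protected by the spatial balance constraint. It remains open whether the thresholds persist without the balance constraints, and whether the prediction threshold is the same for continuous objectives.

## Appendix A Proof of Theorems and Lemmas

### A.1 Proof of Lemma 3.3

Expanding the covariance gives, for probability laws with $|\int y\,d\nu'|\le K$,
$$|D_\nu(a)-D_{\nu'}(a)|\le(2+K)\|\nu-\nu'\|.\tag{A.1}$$
If a fraction $\hat p$ of the node's $m$ observations lies in $A$, the cut lowers the residual sum of squares by $m\hat D(a)^2/(\hat p(1-\hat p))$. Suppose that $\hat p\in[\alpha/2,1-\alpha/2]$ for all admissible cuts. The denominator then lies in $[\alpha/4,1/4]$, so
$$|\hat D(a^*)|\ge\sqrt\alpha\,|\hat D(a)|\quad\text{for every admissible }a.\tag{A.2}$$
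If $\|\hat P_L-P_L\|\le\alpha/2$, the lemma follows from (A.1) and (A.2). Otherwise it follows from $s(L)\le K$. ∎

### A.2 Proof of Lemma 4.1

Attach the arrival times of independent unit-rate Poisson processes to the two streams. Serve each request for an observation in a leaf $L$ with the earliest unused point of the relevant stream in $L$.

Inductively, the inspected part of a stream over each leaf has the form $L\times[0,\tau_L]$. Given everything inspected, the regions $L\times(\tau_L,\infty)$ carry independent marked Poisson processes. Serving a request preserves this by the strong Markov property. Splitting a leaf preserves it by independence on disjoint sets. Each request therefore returns a new draw from $P_L$, as Algorithm 2 requires.

Since $f$ is nondecreasing, a node of depth $c$ is split with at most $\max\{f(c),N_0\}$ points of each stream. The exact numbers are determined by the streams, and they equal $f(c)$ when $c\ge c_0$. This proves part 1. For part 2, fix the $\mathcal I$-stream and apply the same argument to the $\mathcal J$-stream, processing the nodes in order of depth. ∎

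### A.3 Proof of Lemma 5.1

We use two standard estimates. Let $W=\sum_{i\le r}(\delta_{Z_i}-P)$, where the $Z_i$ are i.i.d. with law $P$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives
$$\mathbb E\|W\|\le C\sqrt{r\,(1+\mathbb E_PY^2)}.\tag{A.3}$$
If $P=P_L$, $r\le m$ and $m\ge2$, then with probability at least $1-m^{-4}$,
$$\|W|_B\|\le C\Bigl(\sqrt{m\,\tfrac{|B|}{|L|}\log m}+\log m\Bigr)\quad\text{for all boxes }B\subset L.\tag{A.4}$$
To see (A.4), apply Bernstein's inequality to $\mathbf 1_B$, $Y^+\mathbf 1_B$ and $Y^-\mathbf 1_B$, whose $k$-th moments are at most $k!\,C^k|B|/|L|$. Take a union bound over the at most $(m+1)^{2d}$ boxes of the grid of relative mesh $1/m$. Any other box lies between two grid boxes whose relative volumes differ by at most $2d/m$, which changes only the constant.

Apply (A.4) on $\mathcal X$ to the first $n$ points of a stream, and call the resulting measure $W_n$. By the Borel–Cantelli lemma, the estimate holds for both streams and all $n\ge c_1$, with a universal tail bound for $c_1$.

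Let $m\ge c\ge c_1$, and let $L$ be any box with $|L|\ge\alpha^c$. Let $n\ge m$ be the index of the $m$-th point in $L$. By (A.4), $n|L|\le2m+C\log n$. Hence $\log n\le C(c+\log m)$ and $n|L|\le Cm$. The empirical law $\hat P$ of these $m$ points satisfies
$$m(\hat P-P_L)=W_n|_L-W_n(L\times\mathbb R)P_L.$$
Therefore
$$\|\hat P-P_L\|\le C\sqrt{(c+\log m)/m}.\tag{A.5}$$

Every node of depth $c$ has volume at least $\alpha^c$, so (5.1) holds for large $c$. Its right side tends to zero. Applying (A.5) to the $\mathcal I$-stream shows that all cuts with $p\in[\gamma,1-\gamma]$ eventually meet both requirements of Definition 3.1. Applying it to the parent's $\mathcal J$-observations shows that a node eventually inherits at most $(1-\alpha/2)f(c-1)$ of them. This gives properness, after increasing $c_1$ by a deterministic amount.

Finally, a leaf of large depth $c$ holds $m\ge\beta f(c-1)\ge c$ $\mathcal I$-observations. Thus (A.5) and Assumption 4.1 give (5.2). ∎

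### A.4 Proof of Lemma 5.2

Put $m=f(c)$. Call the fresh observations of $L_{c-i}$ the *batch of age $i$*. Each batch has at most $m$ points. Given $\mathcal F_{c-i}$ and the branch up to $L_{c-i}$, they are i.i.d. with law $P_{L_{c-i}}$. The $\mathcal J$-observations of $L_c$ are the points of these batches that lie in $L_c$.

**Old batches.** Let $i_1=\lceil C_1\log m\rceil$.

- On the ascending branch, any point of age above $i_1$ in $L_c$ is among the at most $m$ points used at $L_{c-i_1}$. Given the streams and that node, the branch follows a specified point for $i_1$ steps with probability at most $(1-\alpha/2)^{i_1}$.
- On the branch of $x$, we have $|L_c|\le(1-\alpha)^i|L_{c-i}|$. So a point of age $i$ in $L_c$ differs from $x$, in some coordinate, by at most $(1-\alpha)^{i/d}$ times the corresponding side of $L_{c-i}$. This has probability at most $2d(1-\alpha)^{i/d}$.

In either case, for large $C_1$, the probability that $L_c$ contains a point of age above $i_1$ is at most $m^{-3}$.

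**Young batches.** Let $W^i$ be the centered measure of the batch of age $i$. Its contribution to $\sum_Z(\delta_Z-P_{L_c})$ is $W^i|_{L_c}-W^i(L_c\times\mathbb R)P_{L_c}$, which has seminorm at most $C\|W^i|_{L_c}\|$. Estimate (A.4) is uniform over boxes, so it applies to the data-dependent box $L_c$. Outside an event of probability $(i_1+1)m^{-4}$, it gives, for every $i_0\ge0$,
$$\sum_{i_0\le i\le i_1}\|W^i|_{L_c}\|\le C(1-\alpha)^{i_0/2}\sqrt{m\log m}+C\log^2m.$$
Taking $i_0=0$ proves the tail bound. For fixed $i_0$, the ages below $i_0$ contribute at most $Ci_0\sqrt m$ in expectation, by (A.3). Divide by $\sqrt{m\log m}$, let $c\to\infty$, and then let $i_0\to\infty$. This proves the convergence in probability. ∎

### A.5 Proof of Lemma 5.4

Condition on $\mathcal F_c$, which determines $L$, its admissible cuts and $\theta=\theta(L)$. Let $m=f(c)$, and let $r\ge\alpha m/2$ be the number of fresh observations. Put $h=u-\mathbb E_{P_L}u$ and $t=\Gamma\theta$, with $\Gamma$ to be chosen. For $t\le\alpha/4$, both
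$$Q=\Bigl(1+\frac mr\,th\Bigr)P_L\qquad\text{and}\qquad P'=(1+th)P_L=\frac{(m-r)P_L+rQ}{m}$$
are probability laws with density at most 2 with respect to $P_L$.

Suppose that the fresh observations are drawn from $Q$. By (A.3) and Markov's inequality, with probability at least $1/2$,
$$\|\hat P_L-P'\|\le\xi^0(L)+Cm^{-1/2}\le C\theta.\tag{A.6}$$
Direct expansion gives
$$D_{P'}(a)=(1-t\,\mathbb E_{P_L}u)D(a)+t\Lambda(a)+O(t^2).$$
On the event (A.6), inequality (A.1) therefore shows that every admissible cut satisfies
$$|\hat D(a)-t\Lambda(a)|\le C(\theta+t^2),\qquad|\hat p-p|\le2t+C\theta.$$
Choose $\Gamma$ large and then $\theta_\lambda$ small, so that $t\le\alpha/4$ and these two bounds are at most $\sqrt\alpha\,\lambda t/8$ and $\alpha/2$ respectively.

The midpoint cut $a_0$ is admissible and has $|\hat D(a_0)|\ge7\lambda t/8$. Admissible cuts in directions outside $S$ have $|\hat D(a)|\le3\sqrt\alpha\,\lambda t/8$. By (A.2), the chosen direction lies in $S$.

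Thus the event $E$ that the direction lies in $S$ has $Q^{\otimes r}(E)\ge1/2$. By the Cauchy–Schwarz inequality and $\operatorname{Var}u\le1$,
$$\tfrac14\le P_L^{\otimes r}(E)\Bigl(1+\frac{m^2t^2}{r^2}\Bigr)^r\le P_L^{\otimes r}(E)\,e^{2mt^2/\alpha}.\qquad∎$$

### A.6 Proof of Theorems 5.5(a) and 5.6(a)

Both results follow from the next lemma.

**Lemma A.1.** Let Assumptions 2.1–2.3 hold. Suppose that, along a sequence of depths $c\to\infty$ with $\log f(c)\le c$, the ascending branch satisfies $\Delta(L_c)/w_c\to0$ in probability. Then the search converges.

*Proof.* **Step 1: every subtree has many quiet nodes.** At these depths $\omega_c\le w_c$. Lemmas 3.3 and 5.2 then give $\theta(L_c)/w_c\to0$ in probability. Given numbers $\delta_c$, call a node of depth $c$ *quiet* if it is proper and $\theta(L)\le\delta_cw_c$. Passing to a subsequence, we can choose $\delta_c\to0$ with $\sum_c\mathbb P(L_c\text{ is not quiet})<\infty$. In Steps 1–3, $c$ ranges over this subsequence.

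Let $\pi(L)$ be the probability, given the streams, that the ascending branch visits $L$. At depth $k$ it lies between $(\alpha/2)^k$ and $(1-\alpha/2)^k$. The total $\pi$-mass of the non-quiet nodes of depth $c$ has summable expectation, so it tends to zero almost surely. Hence, almost surely, every node of any depth $b$ has at least
$$n_{b,c}=\tfrac12(\alpha/2)^b(1-\alpha/2)^{-c}$$
quiet descendants at depth $c$, for all large $c$.

**Step 2: the optimum supplies a lever.** Fix $\eta>0$. By Assumption 2.2, there is $\rho\in(0,1)$ such that $\mu\ge\mu^*-\eta$ on $U=\mathcal X\cap\prod_jU_j$, where $U_j=[x_j^*-\rho,x_j^*+\rho]$.

Call direction $j$ *open* for a node if its $j$-th side is not contained in $U_j$. Call the node *on target* if each open side contains $x_j^*$. Each open side of such a node meets $U_j$ in an interval of length at least $\rho$. The root is on target.

Let $L$ be on target with $M(L)\le\mu^*-2\eta$, and let $S$ be its set of open directions. Then $L\not\subset U$, so we may pick $j\in S$. The midpoint cut $a_0$ of $L$ in direction $j$ divides $L\cap U$ into two boxes, one possibly empty. The larger one, $B$, has $|B|/|L|\ge\rho^d/2$. Set
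$$u=\frac{\eta\,\mathbf 1_B}{\mu-M(L)}\in[0,1],\qquad\text{so that}\qquad\Lambda(a)=\eta\,\frac{|B\cap A|-p|B|}{|L|}.$$
This vanishes for directions outside $S$, because $B$ spans $L$ in those directions. At $a_0$ its absolute value is at least $\lambda=\eta\rho^d/4$. So $u$ is an $(S,\lambda)$-lever.

**Step 3: an open direction is eventually cut.** Fix a binary address of length $b$. Let $V$ be the corresponding node and $S$ its set of open directions. Let $E$ be the event that

- $V$ is on target,
- every node in the subtree rooted at $V$ has $M\le\mu^*-2\eta$, and
- no node in that subtree is cut in a direction in $S$.

For $c>b$, let $\mathcal Q_c$ consist of the quiet depth-$c$ descendants of $V$ that are on target, have open set $S$, and have $M\le\mu^*-2\eta$. This set is $\mathcal F_c$-measurable. By Lemma 4.1, its members are cut independently given $\mathcal F_c$. For large $c$, Step 2 and Lemma 5.4 give
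$$\mathbb P\bigl(\#\mathcal Q_c\ge n_{b,c}\text{ and no member is cut in }S\bigr)\le\exp\bigl\{-\tfrac14n_{b,c}\,e^{-C_\lambda\delta_c^2c}\bigr\}.$$
The right side tends to zero, since $n_{b,c}$ grows exponentially and $\delta_c\to0$.

On $E$, every descendant of $V$ is on target with open set $S$. By Step 1, almost surely on $E$, the displayed event occurs for all large $c$. Fatou's lemma gives $\mathbb P(E)=0$.

There are countably many addresses. So, almost surely, the subtree of each on-target node contains a node with $M>\mu^*-2\eta$ or a cut in an open direction. In the second case, take a shallowest such cut, say in direction $j$, and pass to the child whose $j$-th side contains $x_j^*$. That child is on target, and its $j$-th side is at most $1-\alpha$ times as long. Open sides have length at least $\rho$, so this can happen only finitely often. Starting from the root, we reach a node with $M>\mu^*-2\eta$.

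**Step 4: the output converges.** The node just found is eventually a union of leaves, one of which has at least the same $M$. By (5.2), and since $\eta$ is arbitrary, both $\bar Y_{L_N^*}$ and $M(L_N^*)$ tend to $\mu^*$ almost surely.

Suppose a box contains a point with $|x_j-x_j^*|>4\varepsilon$. Then at least half of its $j$-th side is at distance at least $\varepsilon$ from $x_j^*$. By Assumption 2.3, the means of such boxes are bounded away from $\mu^*$. So $L_N^*$ is eventually not such a box. ∎

**Proof of Theorem 5.5(a).** By (3.1), the ascending branch satisfies
$$\mathbb E[M(L_{c+1})-M(L_c)\mid\text{streams},L_c]=\frac\alpha2\cdot\frac{\Delta(L_c)}{p(1-p)}\ge2\alpha\Delta(L_c).$$
Hence $\sum_c\mathbb E\Delta(L_c)\le K/\alpha$. Depths with $\log f(c)>c$ contribute a finite amount to $\sum_cw_c$, so the series diverges over the remaining depths. Along a subsequence of those, $\mathbb E\Delta(L_c)/w_c\to0$, and Lemma A.1 applies. ∎

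**Proof of Theorem 5.6(a).** Let $\mu$ have Hölder exponent $\tau$ and constant $C_H$. By (3.1), a cut of a side of length $\ell$ has $|D(a)|\le C_H\ell^\tau$. On any branch, at most $d(\varepsilon n+1)$ cuts divide a side longer than $(1-\alpha)^{\varepsilon n}$. So for some $c\in[n/2,n]$, the ascending branch satisfies
$$\mathbb P\bigl(\Delta(L_c)>C_H(1-\alpha)^{\tau\varepsilon n}\bigr)\le2d(\varepsilon+1/n).$$
Let $n\to\infty$ along a sequence with $\log f(n)=o(n)$. Then $w_c\ge f(n)^{-1/2}=e^{-o(n)}$, and eventually $\log f(c)\le c$. Letting $\varepsilon\to0$ slowly enough gives the hypothesis of Lemma A.1. ∎

### A.7 Proof of Theorem 5.7(a)

Let $L_c(x)$ denote the branch of $x$. Given the streams, $M(L_c(X))$ is a bounded martingale when $X$ is uniform. By (3.1), its conditional increment variance is at least $4\Delta(L_c(X))^2$. Thus almost every $x$ satisfies
$$\sum_c\mathbb E\Delta(L_c(x))^2<\infty.\tag{A.7}$$

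We also use the strong differentiation theorem (Jessen et al., 1935). It states that, at almost every point, the averages of a bounded measurable function over boxes containing the point converge to its value as their diameters tend to zero. For $S\subsetneq\{1,\dots,d\}$, apply it to $y\mapsto\|\mu(\cdot,y)-\phi\|_{L^1([0,1]^S)}$, with $\phi$ in a countable dense subset of $L^1([0,1]^S)$. It follows that, for almost every $x$,
$$\frac1{|B'|}\int_{B'}\|\mu(\cdot,y)-\mu(\cdot,x_{S^c})\|_{L^1([0,1]^S)}\,dy\to0\tag{A.8}$$
as boxes $B'\ni x_{S^c}$ shrink. Fix $x$ satisfying (A.7), and (A.8) for every $S$, and write $L_c=L_c(x)$.

For $\delta>0$, call $c$ *$\delta$-good* if $L_c$ is proper and $\theta(L_c)\le\delta\omega_c$. Lemmas 3.3, 5.1 and 5.2, with Markov's inequality, give
$$\mathbb P(c\text{ is not }\delta\text{-good})\le\frac{C\,\mathbb E\Delta(L_c)^2}{\delta^2\omega_c^2}+o(1).$$
Multiply by $\omega_c^2$ and sum over $c\le n$. By (A.7), the depths that are not $\delta$-good carry a vanishing expected share of the divergent sum $\sum_{c\le n}\omega_c^2$. Hence, almost surely, for every rational $\delta>0$,
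$$\sum_{c\ \delta\text{-good}}\omega_c^2=\infty.\tag{A.9}$$

Let $S$ be the set of directions cut only finitely often on the branch. Eventually $L_c=B\times B_c'$, where $B\subset[0,1]^S$ is fixed and $B'_c$ shrinks to $x_{S^c}$. Put $\mu_0=\mu(\cdot,x_{S^c})$, and let $M_0$ be its mean on $B$. By (A.8), $\mathbb E_{P_{L_c}}|\mu-\mu_0|\to0$.

Suppose that $\mu_0$ is not almost everywhere constant on $B$. Then $S\ne\emptyset$. Halve $B$ in a direction in $S$, and choose a half $B_0$ with $\int_{B_0}|\mu_0-M_0|>0$. For $u=\mathbf 1_{B_0}\operatorname{sign}(\mu_0-M_0)$ we have, uniformly over cuts,
$$\Lambda(a)=\mathbb E_{P_{L_c}}\bigl[\mathbf 1_{B_0}|\mu_0-M_0|(\mathbf 1_A-p)\bigr]+o(1).$$
The expectation is zero for directions outside $S$, and is a nonzero constant for the halving cut. So for some $\lambda>0$, all sufficiently deep $L_c$ have an $(S,\lambda)$-lever.

Take $\delta$ with $C_\lambda\delta^2\le1/2$. At large $\delta$-good depths, Lemma 5.4 bounds the conditional probability of a cut in $S$ below by $f(c)^{-1/2}/4\ge\omega_c^2$. These probabilities have infinite sum by (A.9). Lévy's conditional Borel–Cantelli lemma, applied to each of the finitely many possible sets $S$, then gives infinitely many cuts in $S$. This contradicts the definition of $S$.

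Therefore $\mu_0$ is almost everywhere constant on $B$, and the variance of $\mu$ on $L_c(x)$ tends to zero almost surely. Fubini's theorem and bounded convergence give $\int(\mu(x)-M(L_c(x)))^2dx\to0$ almost surely. Refining a partition cannot increase this error, so $h^-(N)\to\infty$ and (5.2) complete the proof. ∎

### A.8 Proof of Theorems 5.5(b), 5.6(b) and 5.7(b)

The three counterexamples share one construction. We first choose the amplitudes.

**Lemma A.2.** Let $(e_c)$ be positive and summable, with $e_c\le2e_n$ whenever $c/2\le n\le c$. There is a positive sequence $(b_k)_{k\ge1}$ such that $\sum_kb_k\le1$, $b_k/2\le b_{k+1}\le b_k$, and $b_{Rc}/e_c\to\infty$ for every integer $R\ge1$.

*Proof.* Choose $t_n\uparrow\infty$ with $\sum_nt_ne_n<\infty$, and put $b_k=\sum_nt_ne_nn^{-1}2^{-k/n}$. This sequence is summable and has the stated ratios. The terms with $c/2\le n\le c$ give $b_{Rc}\ge2^{-2R-2}t_{\lceil c/2\rceil}e_c$. Now rescale. ∎

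**The objective.** Given a Borel function $g:[0,1]\to[-1,1]$ and a depth $n$, put $\delta=\alpha^{n+1}$. Choose $x^*$ with $x_2^*=\delta/4$, and define
$$\mu(x)=g(x_1)+\zeta(x_2/\delta)\bigl(H(x)-g(x_1)\bigr),$$
where
$$\zeta(t)=\sin(2\pi t)\mathbf 1\{t\le1\},\qquad H(x)=3-\frac1d\sum_{j\ne2}(x_j-x_j^*)^2.$$
We have $1\le H-g\le4$ and
$$3-\mu=(3-H)+(1-\zeta)(H-g).$$
So $3-\mu$ lies between two nonnegative Lipschitz functions that vanish only at $x^*$. Assumptions 2.2 and 2.3 thus hold with $\mu^*=3$. Also $|\mu|\le5$ for every $n$, so the bounds of Lemmas 3.3, 5.1 and 5.2 do not depend on $n$.

Call a node *blind* if its second side either misses $(0,\delta)$, or starts at 0 and has length at least $\delta/\alpha$. Every node of depth $n$ is blind, because its second side has length at least $\alpha^n$ and its left endpoint is 0 or at least $\alpha^n$. A cut in direction 1 preserves blindness.

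Since $\int_0^1\zeta=0$, the function $\mu-g$ integrates to zero over both children of any admissible cut of a blind node. In a blind node, therefore:

- $M(L)$ is the average of $g$ over the first side, so $M(L)\le1$;
- admissible cuts in directions other than 1 have zero contrast;
- $D(1,z)=\ell^{-1}\int_{z_0}^z(g-M(L))$, where the first side starts at $z_0$ and has length $\ell$.

By Lemma 3.3,
$$\text{a blind node with }s(L)>C\|\hat P_L-P_L\|\text{ is cut in direction 1.}\tag{A.10}$$

Next we bound $s(L)$ below for a proper blind node of depth $c$. Fix an integer $q\ge2$. The part of the first side with $p\in[\gamma,1-\gamma]$ contains a $q$-adic interval $J$ of length $q^{-k}\ge(1-2\gamma)\ell/(2q)$. Since $\ell\ge\alpha^c$, we have $1\le k\le Rc$ for an integer $R=R(\alpha,\beta,q)$.

Let $g_J^-$ and $g_J^+$ be the averages of $g$ over the left and right halves of $J$. The cuts at the endpoints and midpoint of $J$ are admissible. The second difference of their contrasts has absolute value $|J|\,|g_J^--g_J^+|/(2\ell)$, and it is at most $4s(L)$. Hence
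$$s(L)\ge\frac{1-2\gamma}{16q}\,|g_J^--g_J^+|.\tag{A.11}$$

**Proof of Theorem 5.5(b).** Apply Lemma A.2 to $e_c=\sqrt{c/\min\{f(c),e^c\}}$. The right side of (5.1) is at most $Ce_c$. Take $q=32$ and
$$g(t)=\sum_{k\ge1}b_k\sin(2\pi\,32^kt),$$
so that $g$ and $\mu$ are continuous.

For $|J|=32^{-k}$, term $k$ contributes $4b_k/\pi$ to $g_J^--g_J^+$. Later terms contribute zero. Earlier terms contribute, in absolute value, at most
$$\pi\sum_{i<k}b_i32^{i-k}\le\pi b_k/15.$$
Thus $g_J^--g_J^+\ge b_k\ge b_{Rc}$. In particular, $g$ is not identically zero. Since $\int g=0$, we can choose $x_1^*$ with $g(x_1^*)<0$.

Choose $n$ so that $\mathbb P(c_1>n)\le\eta$, and so that $b_{Rc}/e_c$ is large enough for (5.1) and (A.11) to imply the inequality in (A.10) at all depths $c\ge n$. On the event $\{c_1\le n\}$, induction shows that every node of depth at least $n$ is blind and is cut in direction 1. By (5.2),
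$$\limsup_N\bar Y_{L_N^*}\le1=\mu^*-2.$$
On the same event, the first sides of the leaves shrink uniformly. The volume-weighted average of the leaf means is $\int g=0$, so (5.2) gives $\liminf_NM(L_N^*)\ge0$. Since $g$ is continuous and $g(x_1^*)<0$, the leaves $L_N^*$ stay away from $x^*$. ∎

**Proof of Theorem 5.6(b).** Now $e_c\le e^{-\tau c}$ for some $\tau>0$ and all large $c$. Repeat the preceding proof with $b_k$ proportional to $e^{-\tau'k}$, where $\tau'=\min\{\tau/(2R),\log2\}$. Then
$$|g(t)-g(t')|\le\sum_kb_k\min\{2,\,2\pi32^k|t-t'|\}=O\bigl(|t-t'|^{\tau'/\log32}\bigr),$$
so $\mu$ is Hölder continuous. ∎

**Proof of Theorem 5.7(b).** Apply Lemma A.2 to $e_c=\omega_c^2$, and take $q=2$. Let $r_k$ equal $1$ on the left half and $-1$ on the right half of each dyadic interval of length $2^{-k}$. Put
$$G=\sum_{k\ge1}\sqrt{b_k}\,r_k,\qquad g=\tanh G.$$
The series converges in $L^2$ and almost everywhere. Set $G=0$ where it diverges.

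Let $J$ be dyadic of length $2^{-k}$, and let $G_J$ be the mean of $G$ on $J$. On its two halves, $G=G_J\pm\sqrt{b_k}+G'$. The tail $G'$ has the same law on both halves, with mean zero and variance at most 1. So $|G'|\le2$ on at least three quarters of each half, and monotonicity of $\tanh$ gives
$$g_J^--g_J^+\ge\frac{3\sqrt{b_k}}{2\cosh^2(|G_J|+3)}.$$

By the Hardy–Littlewood maximal inequality, there are a constant $K_1$ and a set $E\subset[0,1]$ of positive measure such that $|G|$ has average at most $K_1$ on every interval meeting $E$. If $x_1\in E$, the interval $J$ chosen inside the first side of $L_c(x)$ satisfies $|G_J|\le4K_1/(1-2\gamma)$. By (A.11), whenever $L_c(x)$ is proper and blind, $s(L_c(x))$ is at least a fixed multiple of $\sqrt{b_{Rc}}$. Recall that $\sqrt{b_{Rc}}/\omega_c\to\infty$.

Since $\sum_cf(c)^{-2}<\infty$, Lemmas 5.1 and 5.2 and (A.10) give an $n$ with the following property. For every $x$ with $x_1\in E$, with probability at least $1-\eta/3$, all nodes $L_c(x)$ with $c\ge n$ are blind and are cut in direction 1. Call $x$ *frozen* when this happens. These nodes then have second side at least $\alpha^n$ and satisfy $M\le1$.

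Choose $x_1^*\in E$. The set $F=\{x:x_1\in E,\ \zeta(x_2/\delta)\ge5/6\}$ has positive measure, and $\mu\ge3/2$ on it. By Fubini's theorem and Markov's inequality, with probability at least $1-\eta$, both $x^*$ and at least half of $F$ are frozen. On that event the claim about the leaf containing $x^*$ holds, and (5.2) gives
$$\liminf_N\int(\hat\mu_N-\mu)^2\ge|F|/8>0.\qquad∎$$
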